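# A Simpler Proof of Tseng's Polynomial Bound for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's homotopy algorithm takes one primal Newton step for each reduction of a logarithmic penalty parameter. Consider a linear program with integer data, $m$ variables, at most $m$ equations and input length $L$. We give a simpler proof that the algorithm, followed by a rounding step, solves it exactly in $O(m^{1/2}L)$ steps and $O(m^{3.5}L)$ arithmetic operations. When no suitable starting point is given, the algorithm is run on an auxiliary problem. The proof rests on one observation: the error left by the Newton step and the error caused by reducing the parameter have opposite signs in every coordinate. The induction then reduces to $1/4+1/4=1/2$, and it permits a schedule twice as fast as Tseng's. Rounding and initialization are proved in full.

KEY WORDS: linear program, homotopy algorithm, logarithmic penalty, least squares

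## 1. Introduction

We study the linear program

$$\text{Minimize } \langle c,x\rangle\quad\text{subject to } Ax=b,\ x\ge 0, \tag{P}$$

where $A$ is an $n\times m$ matrix with $n\le m$. No rank condition is imposed. Write $X=\{x \mid Ax=b,\ x>0\}$, and let $e$ be a vector of ones. A vector $u\in\Re^n$ has slack $s=c-A^Tu$, and likewise $u'$ has slack $s'$ and $u^r$ has slack $s^r$. It is dual feasible if $s\ge0$. Whenever $Ax=b$, the duality gap is

$$\langle c,x\rangle-\langle b,u\rangle=\langle x,s\rangle. \tag{1.1}$$

Hence a feasible pair with zero gap is optimal. Logarithms are natural.

For the complexity bounds we take $A,b,c$ to be integer. We let $L\ge1$ be any integer such that $m$, the entries of $b$ and $c$, and the minors of $A$ are at most $2^L$ in absolute value. The binary length of the input qualifies, because each minor is at most $\prod_{i,j}(1+|A_{ij}|)$. As in [1], we count exact arithmetic operations.

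After Karmarkar's work [2], methods needing $O(m^{1/2}L)$ steps were found by Renegar [3] and Gonzaga [4]. The shortest analyses we know are those of Tseng [1] and of Roos and Vial [5] (see also [6]). Simple treatments of the primal-dual variant appear in [7]–[9]. The proofs in [1] and [5] bound the Newton error and the parameter error separately. They add the two by the triangle inequality, divide by the reduction factor, and tune the constants until the induction closes.

Here the single scalar inequality (2.4) replaces those operations. We have not seen it used before. Its nearest relative is the primal-dual analysis in [6], where the two errors also combine in squares, but because the gap after a step is known exactly. The algorithm and the identity (2.3) are from [1] and [5], and the least squares description of the step is from [5]. Our rounding and initialization are compact versions of known arguments, credited where they occur. Apart from linear algebra, the only result we quote is the duality theorem, in §5.

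We analyze one step in §2 and state the algorithm in §3. In §4 we prove Tseng's convergence result and recover an exact solution. In §5 we supply a starting point, and §6 closes with some remarks.

## 2. Technical Preliminaries

For $\varepsilon>0$, $x\in X$ and $u\in\Re^n$, define

$$\sigma_\varepsilon(x,u)=\sum_j\,(1-x_js_j/\varepsilon)^2 .$$

This is the square of the function $\rho_\varepsilon$ of [1]. The *step from $x$ with parameter $\varepsilon$* produces $(x',u')$ as follows:

$$u' \text{ minimizes } \sigma_\varepsilon(x,\cdot),\qquad d_j=1-x_js_j'/\varepsilon,\qquad x_j'=x_j(1+d_j). \tag{2.1}$$

Finding $u'$ is a linear least squares problem, which takes $O(m^3)$ operations. With $z=x'-x$, its normal equations and the definition of $d$ read

$$Az=0,\qquad \varepsilon z_j/x_j^2-(A^Tu')_j=\varepsilon/x_j-c_j. \tag{2.2}$$

This is exactly the Newton system solved in [1]. In particular, $Ax'=b$.

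Suppose that $\sigma=\sigma_\varepsilon(x,u)<1$ for some $u$. Since $u'$ is a minimizer, $\sum_j d_j^2\le\sigma<1$. Therefore $x_j'=x_j(1+d_j)$ and $s_j'=\varepsilon(1-d_j)/x_j$ are positive, and

$$x_j's_j'/\varepsilon=1-d_j^2\le 1. \tag{2.3}$$

Now lower the parameter to $\varepsilon'=\varepsilon/(1+\eta)$, where $\eta\ge0$. This can only increase the ratio in (2.3), and it cannot carry the ratio beyond $1+\eta$. That is,

$$-\eta\ \le\ 1-x_j's_j'/\varepsilon'\ \le\ d_j^2. \tag{2.4}$$

So the square of the middle term is at most $d_j^4+\eta^2$. Summing over $j$, with $\sum_j d_j^4\le(\sum_j d_j^2)^2\le\sigma^2$, proves the following.

**Lemma 1** *Let $\varepsilon>0$, $\eta\ge0$, $x\in X$ and $\sigma=\sigma_\varepsilon(x,u)<1$. Then the step (2.1) gives $x'\in X$, $s'>0$, $x_j's_j'\le\varepsilon$ for all $j$, and*

$$\sigma_{\varepsilon/(1+\eta)}(x',u')\le\sigma^2+m\eta^2 .$$

This contains Lemma 1 of [1] for every $\beta\in(0,1)$. The reduction used there has $\eta=(\beta-\beta^2)/(\beta^2+m^{1/2})$. Thus $m\eta^2\le\beta^2(1-\beta)^2\le\beta^2-\beta^4$, and the condition $\sigma\le\beta^2$ is preserved.

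## 3. The Homotopy Algorithm

Fix scalars $0<\gamma\le\varepsilon$ and $0<\eta\le 1/(2m^{1/2})$.

> **Step 0:** Take $(x^0,u^0)\in X\times\Re^n$ with $\sigma_\varepsilon(x^0,u^0)\le1/2$. Put $\varepsilon_1=\varepsilon$.
>
> **Step $r$:** Obtain $(x^r,u^r)$ by the step (2.1) from $x^{r-1}$ with parameter $\varepsilon_r$. Put $\varepsilon_{r+1}=\varepsilon_r/(1+\eta)$. Stop if $\varepsilon_{r+1}\le\gamma$.

Tseng's algorithm is the case $\eta=1/(1+4m^{1/2})$, with the stricter starting condition $\sigma_\varepsilon\le1/4$. To keep all numbers rational, one may take $\eta=1/(2\lceil m^{1/2}\rceil)$.

## 4. Convergence Analysis

If $\sigma\le1/2$, then $\sigma^2+m\eta^2\le1/4+1/4=1/2$. So Lemma 1 applies at every step, and for all $r\ge1$,

$$x^r\in X,\qquad s^r>0,\qquad x_j^rs_j^r\le\varepsilon_r\quad\text{for all } j. \tag{4.1}$$

The algorithm stops as soon as $r\log(1+\eta)\ge\log(\varepsilon/\gamma)$. By convexity of $1/\xi$,

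$$\log(1+\eta)=\int_1^{1+\eta}\frac{d\xi}{\xi}\ \ge\ \frac{\eta}{1+\eta/2}=\frac1{1/2+1/\eta}.$$

At the last step $\varepsilon_r\le(1+\eta)\gamma\le3\gamma/2$, so the final pair has $x_js_j\le3\gamma/2$ for all $j$. For each $j$ with $x_j<\gamma^{1/2}$, raise the lower bound of that variable from $0$ to $x_j$. For every other $j$, subtract $s_j\le3\gamma^{1/2}/2$ from $c_j$. The final pair is feasible and complementary for the modified problem, hence optimal for it. Together with (1.1), this gives Tseng's convergence result.

**Lemma 2** *In the algorithm of §3, each pair $(x^r,u^r)$ with $r\ge1$ is strictly primal and dual feasible, with gap at most $m\varepsilon_r$. The algorithm stops within*

$$\max\{1,\ \lceil(1/2+1/\eta)\log(\varepsilon/\gamma)\rceil\}$$

*steps. The final pair has gap at most $3m\gamma/2$. It is optimal for a perturbation of (P) in which costs move by at most $3\gamma^{1/2}/2$ and lower bounds by at most $\gamma^{1/2}$.*

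For Tseng's $\eta$, the coefficient $1/2+1/\eta$ equals his $3/2+4m^{1/2}$. For the largest admissible $\eta$, it is $1/2+2m^{1/2}$.

To pass to an exact solution we use the classical descent to a vertex (see, e.g., [10]). Let $K=\{y\in\Re^N \mid By=h,\ y\ge0\}$, let $\langle g,\cdot\rangle$ be bounded below on $K$, and let $y\in K$. Consider the space

$$Z=\{z \mid Bz=0,\ z_j=0 \text{ whenever } y_j=0\}.$$

If $Z\ne\{0\}$, pick a nonzero $z\in Z$ with $\langle g,z\rangle\le0$. We may assume that $z$ has a negative entry, for otherwise boundedness forces $\langle g,z\rangle=0$ and we use $-z$. Move $y$ along $z$ until a further coordinate vanishes, and repeat.

After at most $N$ moves we have $Z=\{0\}$. The columns of $B$ on the support of $y$ are then independent. By Cramer's rule, the entries of $y$ have a minor of $B$ as a common denominator when $B$ and $h$ are integer. A basis of $Z$ is computed once, and is updated by one $O(N^2)$ elimination for each coordinate that vanishes. We have shown:

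**Lemma 3** *Let $B$ and $h$ be integer, let $B$ have at most $N$ rows, and let its minors be at most $\Delta\ge1$ in absolute value. Suppose $\langle g,\cdot\rangle$ is bounded below on $K$. From any $y\in K$ one can compute, in $O(N^3)$ operations, a point $\bar y\in K$ such that $\langle g,\bar y\rangle\le\langle g,y\rangle$ and $q\bar y$ is integer for some positive integer $q\le\Delta$.*

Apply this to the primal and dual constraints together:

$$Ax=b,\qquad A^T(u^+-u^-)+s=c,\qquad y=(x,u^+,u^-,s)\ge0. \tag{4.2}$$

The matrix $M$ of (4.2) is block diagonal, with blocks $A$ and $[A^T,\,-A^T,\ I]$. Its minors are therefore at most $4^L$ in absolute value. Take as objective the gap

$$\langle g,y\rangle=\langle c,x\rangle-\langle b,u^+-u^-\rangle,$$

which has integer coefficients and is nonnegative on (4.2).

Choose $\gamma=\min\{\varepsilon,\ 4^{-L}/(2m)\}$. By Lemma 2, the final pair gives a solution of (4.2) with gap below $4^{-L}$. After Lemma 3 is applied, the gap is a nonnegative multiple of $1/q$ and is less than $4^{-L}\le1/q$. So it is zero, and we obtain:

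**Theorem 1** *Let (P) have integer data. Suppose a pair as in Step 0 is given with $\varepsilon\le2^{O(L)}$, and let $\eta\le1/(2m^{1/2})$ be of order $m^{-1/2}$. With $\gamma$ as above, the homotopy algorithm followed by Lemma 3 finds exact optimal primal and dual solutions in $O(m^{1/2}L)$ steps and $O(m^{3.5}L)$ arithmetic operations.*

## 5. Algorithm Initialization

Suppose first that $Ae=b$ and that the last row of $A$ is $e^T$. As observed in [1], we may then take $x^0=e$ and $u^0=(0,\dots,0,-\varepsilon)^T$. Indeed $s^0=c+\varepsilon e$, so

$$\sigma_\varepsilon(x^0,u^0)=\|c\|_2^2/\varepsilon^2\le1/4\qquad\text{whenever }\varepsilon\ge2\|c\|_2. \tag{5.1}$$

We bring a general problem into this form by Karmarkar's homogenization of the optimality conditions [2]. A large cost is placed on the artificial variable, as in [8].

Append the equation $\langle g,y\rangle=0$ to (4.2), and write the result as $Fy=f$, $y\ge0$. Any solution gives an optimal primal dual pair. Conversely, the duality theorem [11] says that if (P) has an optimal solution $x$, then some dual feasible $u$ has $\langle b,u\rangle=\langle c,x\rangle$. In that case the system is solvable.

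Put $N=2m+2n+2$ and $\Delta=N^8\,2^{6L}$, and consider the following problem in $N$ variables:

$$\begin{array}{ll}\text{Minimize}& N\Delta\,t-\tau\\ \text{subject to}& Fy-\tau f+t(f-Fe)=0,\\ &\langle e,y\rangle+\tau+t=N,\qquad (y,\tau,t)\ge0.\end{array} \tag{Q}$$

The vector of ones is feasible and the last row consists of ones. So (5.1) provides a starting pair, with $\varepsilon=2(N\Delta+1)$.

The matrix of (Q) is $M$ bordered by two rows and two columns, whose entries are at most $N2^L$ in absolute value. Expanding along these four lines bounds each of its minors by $(N^22^L)^4\,4^L=\Delta$. Since $N=O(m)$ and $N\Delta=2^{O(L)}$, Theorem 1 solves (Q) in $O(m^{1/2}L)$ steps. By Lemma 3, we may take the optimal solution $(y,\tau,t)$ to have a common denominator $q\le\Delta$.

If $t=0$ and $\tau>0$, then $y/\tau$ is a nonnegative solution of $Fy=f$, and it gives an optimal pair for (P). This case must occur when (P) has an optimal solution. To see why, let $y^*\ge0$ satisfy $Fy^*=f$. A positive multiple of $(y^*,1,0)$ is feasible for (Q) and has negative cost. Hence the optimum satisfies $N\Delta\,t<\tau\le N$. This gives $\tau>0$ and $t<1/\Delta\le1/q$, so $t=0$. We conclude:

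**Theorem 2** *Let (P) have integer data. The homotopy algorithm applied to (Q), followed by rounding, either finds exact optimal primal and dual solutions of (P) or shows that (P) has no optimal solution. It takes $O(m^{1/2}L)$ steps and $O(m^{3.5}L)$ arithmetic operations, and needs neither a starting point nor the optimal value.*

## 6. Conclusion and Extensions

The earlier proofs were already short, and the saving lies in one place. A primal Newton step leaves every product $x_js_j$ at or below its target. Lowering the target therefore works against the Newton error, and the two errors never add in the same coordinate. This yields the recursion $\sigma'\le\sigma^2+m\eta^2$, which has no cross term and no denominator. Lemma 1 holds for every $\eta\ge0$, so $\eta$ may also vary from step to step within the range of §3.

Convergence has been proved in the sense established in [1], through the complementarity products. If the stopping test is omitted, the gap tends to zero geometrically. Moreover, $\langle x^r-x^1,s^r-s^1\rangle=0$ and (4.1) give $\langle x^r,s^1\rangle+\langle x^1,s^r\rangle\le2m\varepsilon$. So the sequence $(x^r,s^r)$ is bounded and all its limit points are optimal. The abstract of [1] also speaks of the iterates converging to a single solution. When the optimum is not unique, that statement is proved neither there nor here, and the complexity bounds do not depend on it.
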